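# Oracle Rates for Gaussian Graphical Models With Large Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precision matrix with many weak edges can be estimated at a rate that charges each edge at most its squared weight. Known results of this kind bound the spectrum of the covariance matrix from both sides. We determine the role of the upper bound $M$. For graphs on $p$ nodes of degree $s\lesssim n/\log p$, we construct an estimator that attains the oracle rate in Frobenius norm with no dependence on $M$. A polynomial-time version loses a factor $1+\min\{M,(s^2\log p/n)^{1/3}\}$ in squared error. Under the bipartite planted clique conjecture, this factor is optimal for polynomial time up to $n^{o(1)}$, although all variances are bounded and the smallest eigenvalue is bounded away from zero. We also show unconditionally that the degree condition is necessary when $M$ is unbounded, and that covariance and Kullback–Leibler losses must depend on $M$.

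## 1 Introduction

Sparsity of a Gaussian graphical model can be measured in two ways. One may count all edges, or one may count the strong edges and charge the weak ones by their squared weights. The second measure goes back to the ideal risk of Donoho and Johnstone [1994] and Candès and Tao [2007]. Zhou, Rütimann, Xu and Bühlmann [2011], henceforth ZRXB, brought it to graphical models as the *essential sparsity* $S_{0,n}$. Their Gelato procedure selects $O(S_{0,n})$ edges, and the omitted edges have total squared weight $O(S_{0,n}\log p/n)$. When this quantity is small, refitting gives the same rate for the precision matrix, the covariance matrix and the Kullback–Leibler (KL) divergence.

The constants in these bounds depend on both ends of the spectrum of the covariance matrix. Dependence on the lower end is expected, since nearly collinear variables are hard to tell apart. The upper end has no such explanation, and bounding it is restrictive: any $\ell$ variables that share a common factor create an eigenvalue of order $\ell$. We ask how far the dependence on the largest eigenvalue $M$ can be improved. With $s$ the maximal degree, we obtain the following answers.

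(i) If $s\log p/n$ is small, $M$ can be removed from the bounds for the graph and the precision matrix.

(ii) In polynomial time, the squared error need only grow by the factor $1+\min\{M,(s^2\log p/n)^{1/3}\}$.

(iii) No polynomial-time procedure improves this factor by a power of $n$, unless the bipartite planted clique conjecture fails. This is our main result.

(iv) The degree condition in (i) is necessary, and (i) does not extend to the covariance matrix or the KL divergence.

The hardness results we know for estimation rates in sparse regression, such as that of Zhang, Wainwright and Jordan [2014], use designs with small restricted eigenvalues. In our examples every restricted eigenvalue is bounded below by a constant. Our upper bounds build on the debiased Lasso [Zhang and Zhang, 2014; Javanmard and Montanari, 2014]. Our lower bounds build on the observation of Ren, Sun, Zhang and Zhou [2015] that undetectable weak edges can distort an entry of the precision matrix. Section 3.1 gives a detailed comparison.

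**Notation.** We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\varphi_{\min},\varphi_{\max}$ for extreme eigenvalues. The Euclidean norm of the $k$ largest entries of $x$ in absolute value is $\|x\|_{(k)}$. The restriction of $x$ to an index set $T$ is $x_T$. Unless stated otherwise, $c,C$ are positive constants that depend only on the constant $L$ below and may change between lines.

## 2 The model and the method

We observe $n$ independent copies of $(X_1,\dots,X_p)\sim\mathcal N_p(0,\Sigma_0)$, where $p\ge n$. The graph of $\Theta_0=\Sigma_0^{-1}=(\theta_{ij})$ joins $i\ne j$ when $\theta_{ij}\ne0$. Each node satisfies
$$X_i=\sum_{j\ne i}\beta^i_jX_j+V_i,\qquad \beta^i_j=-\theta_{ij}/\theta_{ii},\qquad V_i\sim\mathcal N(0,1/\theta_{ii}),$$
with $V_i$ independent of the other variables.

Fix a constant $L\ge6$. For $s\ge1$ and $1\le M\le\infty$, let $\mathcal G(s,M)$ consist of the precision matrices whose graph has degree at most $s$ and for which
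$$\max_i\Sigma_{0,ii}\le L,\qquad \varphi_{\min}(\Sigma_0)\ge1/L,\qquad \varphi_{\max}(\Sigma_0)\le M .$$
In particular $1/L\le\theta_{ii}\le L$.

Put $\lambda=\sqrt{2\log p/n}$. Following ZRXB, let $s^i_0$ be the least integer with $\sum_{j\ne i}\min(\theta_{ij}^2,\lambda^2\theta_{ii})\le s_0^i\lambda^2\theta_{ii}$, and let $S_{0,n}=\sum_is_0^i$. The oracle rate for unknown variances (ZRXB, Remark 3) is
$$\mathcal I(\Theta_0):=(p+S_{0,n})\lambda^2\ \asymp\ p\lambda^2+\sum_{i\ne j}\min(\theta_{ij}^2,\lambda^2).\tag{1}$$
An estimator has **oracle factor** $\kappa$ on a class if, for each member of the class,
$$\|\hat\Theta-\Theta_0\|_F^2\le\kappa\,\mathcal I(\Theta_0)\quad\text{with probability at least }2/3 .$$
The **squared bias** of an edge set $E$ is $\sum_{i\ne j,\ \{i,j\}\notin E}\theta_{ij}^2$.

### 2.1 The estimation procedure

The procedure has an *exhaustive* and an *efficient* version. Fix a node $i$. Let $Y$ be column $i$ of the data matrix and $X$ the remaining columns, so that $Y=X\beta+V$ with $\beta=\beta^i$. Write $\|v\|_n=\|Xv\|_2/\sqrt n$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in this order.

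**Nodewise regression.** With $\lambda_n=C_0\lambda$, compute
$$\beta_{\rm init}\in\arg\min_v\ \tfrac1{2n}\|Y-Xv\|_2^2+\lambda_n\|v\|_1 .$$
Let $\hat\sigma_i^2$ be $\|Y-X\beta_{\rm init}\|_2^2/n$, clipped to $[1/L,L]$.

**Bias correction.** Consider matrices $Q\in\mathbb R^{n\times(p-1)}$ whose columns have squared norm at most $2L/n$, and put $R=Q^TX-I$. The exhaustive version requires
$$\|Rv\|_{(k)}\le C_1\lambda\big(\|v\|_1+\sqrt k\,\|v\|_n\big)\quad\text{for all }v\text{ and all }k\le2s.\tag{2}$$
The efficient version requires only the constraint of Javanmard and Montanari [2014],
$$\max_{j,l}|R_{jl}|\le C_1\lambda.\tag{3}$$
Take the feasible $Q$ of least Frobenius norm, and set $\tilde\beta=\beta_{\rm init}+Q^T(Y-X\beta_{\rm init})$.

**Selection.** Find the least $r\in\{1,\dots,s\}$ for which some $r$-sparse vector $v$ satisfies, in the exhaustive version,
$$\|v-\tilde\beta\|_{(2r)}\le C_2\sqrt r\,\lambda,\tag{4}$$
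or, in the efficient version,
$$\|v-\beta_{\rm init}\|_2^2\le C_2\min(Mr,\sqrt{sr})\,\lambda^2,\qquad \|v-\tilde\beta\|_\infty\le C_2\lambda(1+\sqrt{sr}\,\lambda).\tag{5}$$
Let $\hat\beta^i$ be such a vector.

**Assembly.** Form the matrix with rows $(e_i-\hat\beta^i)/\hat\sigma_i^2$ and average it with its transpose. Call the result $\hat\Theta_n$ and its edge set $\hat E_n$. If any step is infeasible, return the identity.

The efficient version runs in polynomial time. The first two steps are convex quadratic programs. To check (5), minimize $\|v-\beta_{\rm init}\|_2^2$ over the $r$-sparse vectors in a box. Coordinates whose interval excludes zero must be used, and the remaining places go to the coordinates that lower the objective most.

## 3 Theoretical results

For the upper bounds we assume, with a sufficiently small constant $c_0=c_0(L)$:

**(A0)** $\quad s\lambda^2\le c_0$.

No condition is placed on $S_{0,n}$.

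**Theorem 1.** *Assume (A0), and let $\Theta_0\in\mathcal G(s,\infty)$. With probability at least $1-C/p^2$, the exhaustive version satisfies $\|\hat\beta^i-\beta^i\|_2^2\le C(1+s_0^i)\lambda^2$ for every $i$, and*
$$\|\hat\Theta_n-\Theta_0\|_F^2\le C\,\mathcal I(\Theta_0),\qquad |\hat E_n|\le C(p+S_{0,n}).$$

**Theorem 2.** *Assume (A0), and let $\Theta_0\in\mathcal G(s,M)$. The efficient version satisfies the conclusions of Theorem 1 with both error bounds multiplied by*
$$\kappa^*=1+\min\{M,\ (s^2\lambda^2)^{1/3}\}.$$

In both theorems the squared bias of $\hat E_n$ is at most the squared Frobenius error.

If the variances are known to equal one, the term $p$ can be dropped from these bounds. Before averaging, replace row $i$ by $e_i$ whenever it lies within $C\lambda$ of $e_i$, or within $C\sqrt{\kappa^*}\lambda$ for Theorem 2. Isolated nodes then incur no error, and every other node has $s_0^i\ge1$.

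For the computational lower bound, let $B$ be a $K\times N$ matrix of independent uniform signs. In the *planted* case, a uniformly chosen $k\times m$ submatrix is overwritten with $+1$. We use the bipartite planted clique conjecture [Brennan and Bresler, 2020, Conjecture 2.3] in the following form.

**(BPC)** Suppose that $K,N\to\infty$ are polynomially related, and that $k\le K^{1/2-a}$ and $m\le N^{1/2-a}$ for some fixed $a>0$. Then no randomized polynomial-time test between the two cases has the sum of its error probabilities bounded away from one.

Algorithms may use exact real arithmetic and Gaussian sampling.

**Theorem 3.** *Let $p=\lceil n^\gamma\rceil$, $s=\lceil n^\alpha\rceil$ and $M=n^\mu$, where $\gamma\ge2$, $1/2<\alpha<1$ and $0<\mu\le\infty$. Let*
$$0\le\psi<\min\{\mu,\ (2\alpha-1)/3\}.$$
*Under (BPC), no randomized polynomial-time procedure achieves either of the following on $\mathcal G(s,M)$:*

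*(a) oracle factor $O(n^\psi)$;*

*(b) with probability at least $2/3$ for each model, an edge set of size $O(p+S_{0,n})$ and squared bias $O(n^\psi\,\mathcal I(\Theta_0))$.*

*This remains true if the guarantee is required only when $S_{0,n}\le Cp\log n$.*

The exponent in Theorem 3 is exactly that of $\kappa^*$. For example, take $M=\infty$, $s$ close to $n$, and $S_{0,n}\le Cp\log n$. The squared error per row is then about $n^{-1}$ without computational limits and about $n^{-2/3}$ in polynomial time.

The remaining results are unconditional. The first shows that Theorem 1 needs (A0), up to the value of $c_0$.

**Theorem 4.** *Let $n^3\le p\le n^\gamma$ and $\kappa_0:=\min\{M,s\lambda^2,n^{1/3}\}\ge4$. For large $n$, every estimator has oracle factor at least $c\,\kappa_0$ on $\mathcal G(s,M)$, where $c=c(L,\gamma)>0$.*

The second concerns the two other losses studied by ZRXB.

**Proposition 5.** *Assume (A0) and $M<\infty$. There is an estimator such that, on $\mathcal G(s,M)$ and with probability at least $1-C/p^2$,*
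$$D_{\rm KL}(\Sigma_0\|\hat\Sigma)\le CM^2\,\mathcal I(\Theta_0),\qquad\|\hat\Sigma-\Sigma_0\|_F^2\le CM^4\,\mathcal I(\Theta_0).$$
*If $4\le M\le\min(s^{1/4},n^{1/6})$, the minimax expected values of these losses over the models with $S_{0,n}\le Cp\log M$ are at least $cM^2p/n$ and $cM^4p/n$, respectively.*

In this range both powers of $M$ are therefore sharp up to logarithmic factors.

### 3.1 Discussion and relation to earlier work

The squared nodewise error and squared bias in ZRXB (Theorem 15 and Corollary 17) carry a product of two upper sparse eigenvalues. Standard Lasso oracle inequalities [Bickel, Ritov and Tsybakov, 2009; Sun and Zhang, 2012] give the factor $\min(M,\sqrt s)$; see Lemma 6. Ren et al. [2015] obtain entrywise error $O(\lambda+s\lambda^2)$ under a bounded spectrum, and thresholding an estimator of that accuracy gives the factor $1+s^2\lambda^2$. For $s$ near $n$ and unbounded $M$, the best of these factors is about $n^{1/2}$.

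Theorem 2 reaches $n^{1/3}$ by combining the two known types of bound row by row, through a selection rule in the style of Lepski [1990]. Theorem 1 rests on the stronger constraint (2), which controls the remaining bias jointly over many coordinates.

Reductions from planted clique to sparse estimation were initiated by Berthet and Rigollet [2013]. Our first step, which turns signs into Gaussians, follows Ma and Wu [2015] and Brennan, Bresler and Huleihel [2018]. A single planted component in our models resembles sparse canonical correlation analysis, whose hardness was studied by Gao, Ma and Zhou [2017]. The closest regression result we know is that of Xie and Huang [2026], who give evidence of computational barriers for testing one linear functional when the design covariance is unknown. Theorem 3 concerns the estimation rate of the whole matrix. It requires many overlapping planted components whose weak edges cost very little in (1).

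Theorem 3 has two limits of scope. First, its models have $S_{0,n}\gg n$. This is allowed in the regression and selection results of ZRXB, but not in their refitting theorem. Second, the variances are unknown. Rescaling to unit variances changes (1), the bias and the spectral bounds only by constant factors. Part (b) therefore also holds on unit-variance models, with a larger $L$, for procedures that standardize the data first. We do not prove it for procedures that exploit exactly known variances.

### 3.2 An outline for Theorem 3

**Cheap weak edges.** We take sparse blocks of $\ell$ variables whose average has variance of order one. A coupling to this average is spread over $\ell$ edges, so its cost in (1) is divided by $\ell$.

**Hidden strong edges.** We join $k\approx\sqrt{n/\ell}$ nodes in a clique with weights about $1/k$, and couple each of them to the same $m\approx\sqrt{n\ell}$ block averages with strength about $n^{-1/2}$. The couplings cancel the clique in the marginal law of these nodes. What remains visible is a planted $k\times m$ submatrix at the noise level.

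**The exponent.** Missing the clique costs about $1$ in squared error. The clique and its couplings add only about $1/\ell$ to (1). The degree is about $m\ell=\sqrt n\,\ell^{3/2}$, so $\ell$ can be as large as $\min\{M,(s^2/n)^{1/3}\}$.

**Sharing the blocks.** The blocks themselves contribute to (1), so many cliques must share them. The reduction generates all the cliques but one, and embeds its input as the remaining one.

## 4 Conclusions

Under (A0), an upper bound on the spectrum is statistically unnecessary for the oracle rate of the precision matrix. Under (BPC), its computational price is $\kappa^*$, up to $n^{o(1)}$. Without such a bound, the oracle rate is attainable up to degree of order $n/\log p$, and in polynomial time only up to degree $n^{1/2+o(1)}$.

## Appendix A. Bounds for nodewise regressions

Assume (A0) and fix a node. Let $\Sigma$ be the covariance matrix of the rows of $X$. Define
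$$q=\max\Big\{1,\Big\lceil\sum_j\min(\beta_j^2/\lambda^2,1)\Big\rceil\Big\},\qquad T=\{j:|\beta_j|>\lambda\}.$$
Then $q\le\min\{s,C(1+s_0^i)\}$, and
$$|T|\le q,\qquad\|\beta_{T^c}\|_2\le\sqrt q\,\lambda,\qquad\|\beta_{T^c}\|_1\le\sqrt{sq}\,\lambda.\tag{6}$$

By Raskutti, Wainwright and Yu [2010, Theorem 1], with probability at least $1-Ce^{-cn}$,
$$\|v\|_n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{L\log p/n}\,\|v\|_1\quad\text{for all }v .$$
On this event,
$$L^{-1/2}\|v\|_2\le\|\Sigma^{1/2}v\|_2\le4\|v\|_n+C\lambda\|v\|_1.\tag{7}$$
Gaussian and chi-square tail bounds give, with probability $1-O(p^{-3})$,
$$\begin{gathered}\|X^TV/n\|_\infty\le\lambda_n/2,\qquad\big|\|V\|_2^2/n-1/\theta_{ii}\big|\le C\lambda,\\ \|\beta_{T^c}\|_n^2\le2Mq\lambda^2,\qquad\|Q^TV\|_\infty\le C\lambda.\end{gathered}\tag{8}$$
The last bound holds whenever $Q$ exists, because $Q$ is a function of $X$ alone.

**Lemma 6.** *On the events (7) and (8), $h=\beta_{\rm init}-\beta$ satisfies*
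$$\|h\|_n^2+\lambda\|h\|_1\le C\sqrt{sq}\,\lambda^2\le C\sqrt q\,\lambda,\qquad\|h\|_2^2\le C\min(Mq,\sqrt{sq})\,\lambda^2.$$

*Proof.* Optimality of the Lasso and (8) give, for every $v$,
$$\|h\|_n^2+2\lambda_n\|\beta_{\rm init}\|_1\le\|v-\beta\|_n^2+\lambda_n\|\beta_{\rm init}-v\|_1+2\lambda_n\|v\|_1 .$$
Taking $v=\beta$ yields
$$\|h\|_n^2+\lambda_n\|h\|_1\le4\lambda_n(\|h_T\|_1+\|\beta_{T^c}\|_1).$$
By (7), $\|h_T\|_1\le C\sqrt q\,(\|h\|_n+\lambda\|h\|_1)$. Since $q\lambda^2\le c_0$, the term in $\|h\|_1$ can be absorbed on the left. The first claim then follows from (6) and (A0).

Taking $v=\beta_T$ yields $\|h\|_n^2\le\|\beta_{T^c}\|_n^2+3\lambda_n\|h_T\|_1$. Together with the first claim, this gives $\|h\|_n^2\le CMq\lambda^2$. Finally, (7) gives $\|h\|_2^2\le C(\|h\|_n^2+q\lambda^2)$. ∎

**Lemma 7.** *With probability $1-O(p^{-3})$, the matrix $Q=X\Sigma^{-1}/n$ is feasible in both versions.*

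*Proof.* The squared norm of column $j$ is distributed as $(\Sigma^{-1})_{jj}\chi_n^2/n^2$, which gives the column bound.

Fix $k\le2s$ and a $k$-sparse unit vector $u$. Put $w=X\Sigma^{-1}u$ and $\xi^2=u^T\Sigma^{-1}u\le L$. Regressing the columns of $X$ on $w$ shows that
$$R^Tu=\Big(\frac{\|w\|_2^2}{n\xi^2}-1\Big)u+\frac{\|w\|_2}{n}\,z,$$
where $z\sim\mathcal N(0,\Sigma-uu^T/\xi^2)$ is independent of $w$. Let
$$D_k=\{v:\|v\|_1\le1,\ \|\Sigma^{1/2}v\|_2\le k^{-1/2}\}.$$
On $D_k$ we have $|\langle u,v\rangle|\le\sqrt{L/k}$ and $\operatorname{Var}\langle z,v\rangle\le1/k$. Chi-square tails and Gaussian concentration give, with probability at least $1-3p^{-8k}$,
$$\Big|\frac{\|w\|_2^2}{n\xi^2}-1\Big|\le C\sqrt k\,\lambda,\qquad\sup_{v\in D_k}\langle z,v\rangle\le\mathbb E\|z\|_\infty+4\sqrt{\log p}\le C\sqrt{\log p}.$$
On this event $\sup_{v\in D_k}u^TRv\le C\lambda$.

The supremum is a seminorm in $u$. Take a $1/2$-net of the unit sphere on each support of size $k$; together these nets have at most $(5p)^k$ points. A union bound over the nets and over $k$ gives
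$$\|Rv\|_{(k)}\le C\lambda\big(\|v\|_1+\sqrt k\,\|\Sigma^{1/2}v\|_2\big)\quad\text{for all }v\text{ and }k\le2s .$$
Now (7) and (A0) imply (2). The choice $k=1$, $v=e_l$ gives (3). ∎

## Appendix B. Proof of Theorems 1 and 2

The events of Appendix A hold at all nodes with probability $1-O(p^{-2})$. We work on this event and use the identity
$$\tilde\beta-\beta=Q^TV-Rh .$$

**Exhaustive version.** Lemma 6 gives $\lambda\|h\|_1\le C\sqrt q\lambda$ and $\|h\|_n\le C$. By (2), (6) and (8),
$$\|\tilde\beta-\beta_T\|_{(2q)}\le C_2\sqrt q\,\lambda .$$
Thus $\beta_T$ satisfies (4) at level $q$, and the selected $r$ is at most $q$. The vector $\hat\beta^i-\beta_T$ is $2q$-sparse, and $\|x\|_{(k)}/\sqrt k$ is nonincreasing in $k$. Hence
$$\|\hat\beta^i-\beta_T\|_2\le\sqrt{q/r}\,\|\hat\beta^i-\tilde\beta\|_{(2r)}+\|\tilde\beta-\beta_T\|_{(2q)}\le2C_2\sqrt q\,\lambda .$$

**Efficient version.** By (3), (8) and Lemma 6, $\|\tilde\beta-\beta_T\|_\infty\le C\lambda(1+\sqrt{sq}\lambda)$. Together with the $\ell_2$ bound of Lemma 6, this shows that $\beta_T$ satisfies (5) at level $q$. Again $r\le q$, so $\hat\beta^i$ also satisfies (5) at level $q$. Their difference is $2q$-sparse, and therefore
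$$\|\hat\beta^i-\beta_T\|_2^2\le Cq\lambda^2\min\{M,\ \sqrt{s/q},\ 1+sq\lambda^2\}\le C\kappa^*q\lambda^2.$$
The last step uses $\min(x,y)\le x^{2/3}y^{1/3}$ with $x=\sqrt{s/q}$ and $y=sq\lambda^2$.

**Assembly.** In both cases (6) lets us replace $\beta_T$ by $\beta$. Also,
$$|\hat\sigma_i^2-1/\theta_{ii}|\le C\lambda+\lambda_n\|h\|_1+\|h\|_n^2\le C\sqrt q\,\lambda .$$
Since $\|e_i-\beta^i\|_2\le L^2$ and $\hat\sigma_i^2\ge1/L$, row $i$ obeys the same error bound as $\hat\beta^i$, up to a constant. Sum over $i$, and note that averaging with the transpose cannot increase the Frobenius error. Row $i$ contributes at most $q\le C(1+s_0^i)$ edges. ∎

## Appendix C. A family of models

### C.1 Blocks and panels

Let $\ell=2^d$ with $d\ge1$. A *block* consists of $\ell$ variables with precision matrix $d^{-1}\mathrm{Lap}+\ell^{-1}I$, where $\mathrm{Lap}$ is the graph Laplacian of the $d$-dimensional hypercube. Its eigenvalues are $2j/d+1/\ell$, with multiplicities $\binom dj$. The block average has variance one. By symmetry, each variable has variance
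$$2^{-d}\sum_{j=0}^d\binom dj\frac1{2j/d+1/\ell}\le1+2^{-d}\sum_{j=1}^d\binom dj\frac d{j+1}\le3 .$$

Let $\Theta_*$ be block diagonal, with $N$ such blocks and the identity on all other coordinates. Among those other coordinates, fix $b$ disjoint *panels* of size $K$. For $x\in\mathbb R^p$, let $F=Jx\in\mathbb R^N$ be the vector of block averages. Then $\|J\|_2^2=1/\ell$ and $J^TJ\preceq\Theta_*$.

Fix integers $k\le K$ and $m\le N$, and a number $\rho>0$ with $\delta:=m\rho^2\le1/80$. Panel $g$ has three parameters:

- a subset $U_g$ of $k$ of its coordinates, with $u_g=\mathbf 1_{U_g}/\sqrt k$;
- a vector $a_g\in\{0,\pm\rho\}^N$ with either $m$ or no nonzero entries;
- a number $\omega_g\in[0,1/4]$.

Let $A$ have rows $a_g^T$, and put $W_g=\langle u_g,x\rangle$. Define the symmetric matrix $\Theta$ by
$$x^T\Theta x=x^T\Theta_*x+\sum_g\omega_gW_g^2-2W^TAF.\tag{9}$$
Its off-diagonal entries within $U_g$ equal $\omega_g/k$.

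**Lemma 8.** *Suppose that $\|A\|_2\le1/4$ and that each column of $A$ has at most $D$ nonzero entries. Then $\frac12\Theta_*\preceq\Theta\preceq\frac32\Theta_*$. Moreover, $\Theta\in\mathcal G(s,2\ell)$ for $s\ge\max(k-1+m\ell,\ d+kD)$, and*
$$\mathcal I(\Theta)\le C\{(pd+bk^2)\lambda^2+b\delta/\ell\}.$$

*Proof.* The last two terms of (9) have total absolute value at most
$$\tfrac12(\|W\|_2^2+\|F\|_2^2)\le\tfrac12x^T\Theta_*x .$$
This proves the first claim. It follows that all variances are at most $6$ and that the spectrum of $\Theta$ lies in $[1/(2\ell),4]$.

The degrees can be read from (9). There are at most $pd+bk^2$ off-diagonal nonzero entries within blocks and panels. The entries joining panel $g$ to the blocks form the matrix $-u_ga_g^TJ$, whose squared Frobenius norm is at most $\delta/\ell$. Now apply (1). ∎

Call $a_g$ *random* if it has a uniformly chosen support of size $m$ and independent uniform signs. Then $\mathbb Ea_ga_g^T=(\delta/N)I$.

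We use the matrix Chernoff inequality [Tropp, 2012, Theorem 1.1]. It states that a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\delta$, with an expected sum of norm $v$, has norm at least $x\ge v$ with probability at most $N(ev/x)^{x/\delta}$. For independent random rows with $b\le N$, this and the binomial Chernoff bound show that the hypotheses of Lemma 8 hold with
$$D=6bm/N+\log^2n,$$
except on an event of probability at most
$$N(16e\delta b/N)^{1/(16\delta)}+N2^{-\log^2n}.\tag{10}$$
Replacing some rows by zero preserves both hypotheses.

### C.2 Sampling from one panel

Fix $g$. Let $A_-$ be $A$ without row $g$, let $\Omega_-=\operatorname{diag}(\omega_{g'}:g'\ne g)$, and let $\Theta_-$ be the principal submatrix of $\Theta$ outside panel $g$. None of these depends on the parameters of panel $g$. We restrict $J$ and $u_g$ to the appropriate coordinates.

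**Lemma 9.** *Suppose that $\|A_-\|_2\le1/4$, and put*
$$t=a_g^T\big(I-A_-^T(I+\Omega_-)^{-1}A_-\big)^{-1}a_g .$$
*Then $\|a_g\|_2^2\le t\le2\|a_g\|_2^2$ and $\Theta\succ0$. The following steps, with independent noise, produce a draw from $\mathcal N(0,\Theta^{-1})$.*

1. *Draw panel $g$ as $y\sim\mathcal N\big(0,(I+(\omega_g-t)u_gu_g^T)^{-1}\big)$.*
2. *Draw $Z\sim\mathcal N(\langle u_g,y\rangle a_g,\ \frac12I_N)$.*
3. *Set the other coordinates to $\Theta_-^{-1}(J^TZ+\xi)$, where $\xi\sim\mathcal N(0,\Theta_--\frac12J^TJ)$.*

*Proof.* The bounds on $t$ follow from $\|A_-\|_2\le1/4$. As in Lemma 8, $\Theta_-$ is positive definite and $\Theta_-\succeq\frac12J^TJ$, so step 3 is well defined.

Under $\Theta_*$, the vector $(W,F)$ is standard normal, and (9) tilts the density by a function of this vector. Under $\Theta_-$, the pair $(W_{-g},F)$ therefore has precision matrix
$$\begin{pmatrix}I+\Omega_-&-A_-\\-A_-^T&I\end{pmatrix}.$$
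Hence $t=a_g^TJ\Theta_-^{-1}J^Ta_g$. The Schur complement of $\Theta_-$ in $\Theta$ is thus $I+(\omega_g-t)u_gu_g^T\succ0$, which justifies step 1.

Given $y$, step 3 produces a Gaussian vector with mean $\langle u_g,y\rangle\Theta_-^{-1}J^Ta_g$ and covariance $\Theta_-^{-1}$. This is the conditional law under (9). ∎

## Appendix D. Proof of Theorem 3

**From an estimator to an edge set.** Suppose that $\hat\Theta$ has oracle factor $\kappa\ge1$. We may take it to be symmetric. Put $\Delta=\hat\Theta-\Theta_0$, and keep the pairs with $|\hat\theta_{ij}|>2\sqrt\kappa\lambda$.

A kept pair has $|\theta_{ij}|>\lambda$ or $|\Delta_{ij}|>\sqrt\kappa\lambda$. So, when the estimator succeeds, there are $O(p+S_{0,n})$ kept pairs. An omitted pair satisfies
$$\theta_{ij}^2\le16\kappa\min(\theta_{ij}^2,\lambda^2)+4\Delta_{ij}^2 .$$
Thus (a) implies (b). Suppose from now on that a procedure $\hat E$ achieves (b).

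**Parameters.** Choose $\nu$ and $\varepsilon$ with
$$\psi<\nu<\min\{\mu,(2\alpha-1)/3\},\qquad0<\varepsilon<\min\{1/10,(\nu-\psi)/3\}.$$
Note that $\nu<1/3$. Let $\ell\asymp n^\nu$ be a power of two, and set
$$k=\lfloor n^{(1-\nu)/2}\rfloor,\quad m=\lfloor n^{(1+\nu)/2}\rfloor,\quad K=\lceil k^2n^\varepsilon\rceil,\quad N=\Big\lfloor\frac p{2\ell}\Big\rfloor,\quad b=\Big\lfloor\frac p{2K}\Big\rfloor .$$
The parameters $(K,N,k,m)$ are covered by (BPC). Moreover $K\le n$ for large $n$, and
$$b/N\asymp n^{2\nu-1-\varepsilon}=o(n^{-1/3}).\tag{11}$$
Put $\delta=n^{-\varepsilon}$, $\rho^2=\delta/m$ and $\eta=(b-1)\delta^2/N$. Give every panel the value $\omega_g=\omega:=\delta+\eta$. Draw uniform sets $U_g$ and random rows $a_g$, all independently.

The probability (10) tends to zero. The degree bound in Lemma 8 is $O(n^{(1+3\nu)/2})=o(s)$. Also $2\ell\le M$, $bk^2\le p$ and $b\delta/\ell\le Cp/n$. Hence, with probability $1-o(1)$,
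$$\Theta\in\mathcal G(s,M),\qquad p+S_{0,n}\le Cp\log n.\tag{12}$$

**The procedure exposes most panels.** The pairs within the sets $U_g$ have equal weights, with total squared weight of order
$$b\delta^2\asymp p\,n^{\nu-1-3\varepsilon}.$$
The squared bias permitted by (b) is $O(p\,n^{\psi-1}\log^2n)$, which is of smaller order. So when (12) holds and the procedure succeeds, $\hat E$ contains a fraction $1-o(1)$ of these pairs.

In addition, $|\hat E|=O(p\log n)$ and $bk\asymp p/(kn^\varepsilon)$. Hence only $o(bk)$ nodes have more than $kn^{2\varepsilon}$ neighbors in $\hat E$.

Call panel $g$ *exposed* if one of its nodes has at most $kn^{2\varepsilon}$ neighbors in $\hat E$, of which at least $k/2$ lie in $U_g$. On success, all but $o(b)$ panels are exposed. An independent, uniformly chosen panel is therefore exposed with probability at least $2/3-o(1)$.

**A panel is marginally almost standard normal.** We claim that the quantity $t$ of Lemma 9 satisfies
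$$\omega-t=o_P(n^{-1/2}).\tag{13}$$
Write $A_-A_-^T=\delta I+\Gamma$, where $\Gamma$ has zero diagonal, and put $w=A_-a_g$. On the event $\|A_-\|_2\le1/4$, the Woodbury identity gives
$$t=\delta+w^T\big((1+\eta)I-\Gamma\big)^{-1}w .$$
Since $\|\Gamma\|_2\le1/16$ on this event,
$$\big|t-\delta-\|w\|_2^2\big|\le2\|w\|_2\big(\|\Gamma w\|_2+\eta\|w\|_2\big).\tag{14}$$

Let $a,a'$ be independent random rows with supports $H,H'$. Since $m^2\le N$,
$$\mathbb E\langle a,a'\rangle^2=\delta^2/N,\qquad\mathbb E\langle a,a'\rangle^4\le3\rho^8\,\mathbb E|H\cap H'|^2\le6\rho^4\delta^2/N .$$
Given $a_g$, the entries of $w$ are independent, with a law that does not depend on $a_g$. Thus $\|w\|_2^2$ has mean $\eta$ and variance at most $6\rho^4\eta=o(1/n)$.

Next, $\mathbb E\|\Gamma\|_F^2\le b\eta$, and on the event $\|A_-\|_2\le1/4$,
$$\mathbb E\big[\|\Gamma w\|_2^2\mid A_-\big]=\frac\delta N\|\Gamma A_-\|_F^2\le\frac{\|\Gamma\|_F^2}N .$$
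Because $\eta\le b/N$, the right side of (14) is $O_P((b/N)^{3/2})$. By (11) this is $o_P(n^{-1/2})$, which proves (13).

**Embedding the input.** Let $B$ be an instance of the testing problem in (BPC). Put $\tau=1/\log n$, and let $f_x$ be the density of $\mathcal N(x,1)$. Replace each $+1$ by a draw from $f_\tau$, and each $-1$ by a draw from the density proportional to $(2f_0-f_\tau)_+$. The latter is sampled by rejection from $f_0$. The acceptance probability is at least $1/2$, and we stop after $n$ trials.

The negative part of $2f_0-f_\tau$ has mass at most $e^{-c\log^2n}$. So a uniform sign is mapped to a law within $Ce^{-c\log^2n}$ of $f_0$ in total variation. Now multiply the columns by independent uniform signs. In the planted case the result is, up to total variation $o(1)$,
$$G=\frac{\tau\sqrt k}\rho\,u\,a^T+\Xi .$$
Here $u=\mathbf 1_U/\sqrt k$ for the planted row set $U$, the vector $a$ is a random row, and $\Xi$ has independent standard normal entries.

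Draw standard normal matrices $\mathbf Y\in\mathbb R^{n\times K}$ and $\Xi'\in\mathbb R^{n\times N}$, and put $\zeta=\rho/(\tau\sqrt k)$. Since $K\le n$ and $km\asymp n$, with probability $1-o(1)$ we have
$$\zeta^2\|\mathbf Y\|_2^2\le C\delta\log^2n\le1/2 .$$
Define
$$\mathbf Z=\zeta\mathbf YG+\big(\tfrac12I_n-\zeta^2\mathbf Y\mathbf Y^T\big)^{1/2}\Xi'.$$
Given $(\mathbf Y,u,a)$, this matrix is $\mathbf Yua^T$ plus independent $\mathcal N(0,1/2)$ entries.

Choose $g$ uniformly and draw the parameters of all other panels. Use $\mathbf Y$ as the data for panel $g$, and apply step 3 of Lemma 9 to each row of $\mathbf Z$. This requires no knowledge of $u$ or $a$. If the norm bound on $\mathbf Y$ or $A_-$ fails, answer "not planted". Otherwise run $\hat E$ on the resulting $n$ observations.

In the planted case, these observations follow Lemma 9 with $(u_g,a_g)=(u,a)$, except that step 1 uses the identity covariance. By Pinsker's inequality, this changes their law by at most $\min\{1,C\sqrt n|\omega-t|\}$ in total variation. By (13), this bound has expectation $o(1)$. Hence panel $g$ is exposed, with $U_g=U$, with probability at least $2/3-o(1)$.

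**The test.** Identify panel $g$ with the rows of $B$. For each node of the panel, let $P$ be its set of $\hat E$-neighbors within the panel. Answer "planted" if, for some node, $|P|\le kn^{2\varepsilon}$ and at least $m/2$ columns $j$ satisfy $\sum_{i\in P}B_{ij}\ge k/4$.

A uniform sign matrix has the following property with probability $1-o(1)$: for *every* row set $P$ of size at most $kn^{2\varepsilon}$, fewer than $m/2$ columns satisfy $|\sum_{i\in P}B_{ij}|\ge k/4$. Indeed, Hoeffding's inequality and a union bound show that the failure probability is at most
$$(K+1)^{kn^{2\varepsilon}}\big(2Ne^{-kn^{-2\varepsilon}/32}\big)^{\lceil m/2\rceil}.$$
This tends to zero because $kn^{-2\varepsilon}$ and $mn^{-4\varepsilon}$ grow polynomially. The type I error is therefore $o(1)$.

In the planted case, suppose that panel $g$ is exposed through a neighbor set $P$. Apply the same property to $P\setminus U$ in the matrix before planting. More than $m/2$ planted columns then have sum at least $k/2-k/4$ over $P$. The test thus has power at least $2/3-o(1)$, which contradicts (BPC). ∎

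## Appendix E. Proof of Theorem 4

Use (9) with $K=k=2$ and a power of two $\ell=2^d\in(\kappa_0/4,\kappa_0/2]$. Set
$$\rho=\lambda/8,\qquad m=\lfloor1/(80\gamma\rho^2)\rfloor,\qquad N=\lfloor p/(2\ell)\rfloor,\qquad b=\lfloor pd\ell\lambda^2\rfloor .$$
Then $\delta\to1/(80\gamma)$, and $b/N\le n^{-1/4}$ for large $n$. Independently for each panel, let $a_g$ be zero or random with probability $1/2$ each. Let $\omega_g$ be independent and uniform on $[0,20\delta]$.

The probability (10) tends to zero. Also $m\ell\le s/2$ and $d+2D=o(\lambda^{-2})$, while $s\ge4\lambda^{-2}$. By Lemma 8, with probability $1-o(1)$,
$$\Theta\in\mathcal G(s,M),\qquad\mathcal I(\Theta)\le Cpd\lambda^2 .$$

Fix $g$ and condition on parameters of the other panels with $\|A_-\|_2\le1/4$. Put $\omega'=\omega_g-t$. We compare the joint law of $\omega'$ and the data in the two cases for $a_g$.

If $a_g=0$, then $t=0$. If $a_g$ is random, then $\delta\le t\le2\delta$. In that case, at a cost of at most $1/10$ in total variation, we may take $\omega'$ to be uniform on $[0,20\delta]$ and independent of $a_g$.

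Given $\omega'$, steps 1 and 3 of Lemma 9 are the same in both cases. Condition on step 1, and let $\mathbf w\in\mathbb R^n$ collect the values $\langle u_g,y\rangle$. Then $\|\mathbf w\|_2^2\le2n$ with probability $1-o(1)$. On this event, the likelihood ratio for step 2, averaged over $a_g$, has second moment
$$\mathbb E\,e^{2\|\mathbf w\|_2^2\langle a,a'\rangle}\le\mathbb E\,e^{4n\rho^2|H\cap H'|}\le\exp\big(p^{1/8}m^2/N\big)=1+o(1).$$
Here we bounded the hypergeometric moment generating function by the binomial one, and used $m^2/N\le Cn^{7/3}/p\le Cp^{-2/9}$. The two joint laws are therefore within $1/10+o(1)$ in total variation.

Let $\hat\omega_g$ be twice the estimated off-diagonal entry of panel $g$. When $a_g$ is random, the event $\hat\omega_g\le\omega'+\delta/2$ implies $|\hat\omega_g-\omega_g|\ge\delta/2$. When $a_g=0$, its complement implies the same. Hence each panel incurs such an error with probability at least $0.45-o(1)$.

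It follows that at least $b/10$ panels incur such an error with probability at least $7/18-o(1)$, which exceeds $1/3$. So some model in $\mathcal G(s,M)$ satisfies
$$\|\hat\Theta-\Theta\|_F^2\ge b\delta^2/160\ge c\,\ell\,\mathcal I(\Theta)$$
with probability greater than $1/3$. ∎

## Appendix F. Proof of Proposition 5

**Upper bounds.** Project the estimator of Theorem 1 onto $\{\Theta\succeq I/M\}$ in Frobenius norm. This cannot increase its error $\Delta$. Let $\hat\Sigma$ be the inverse of the projection. The identity $\hat\Sigma-\Sigma_0=-\hat\Sigma\Delta\Sigma_0$ gives the covariance bound. The Hessian of $-\log\det$ has norm at most $M^2$ on this convex set, which gives the KL bound.

**Lower bounds.** Take a power of two $\ell=2^d\in(M/4,M/2]$. Use $N\asymp p/\ell$ blocks, grouped into clusters of $\ell^3$ blocks. Let $\Gamma$ be symmetric with zero diagonal, with independent uniform entries $\pm c_1/\sqrt n$ above the diagonal within clusters, and zeros between clusters. For small $c_1$ we have $\|\Gamma\|_2\le c_1\ell^3/\sqrt n\le1/2$.

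Put $\Theta=\Theta_*+J^T\Gamma J$. Then $\frac12\Theta_*\preceq\Theta\preceq\frac32\Theta_*$, and the degree is at most $\ell^4+d\le s$. Moreover,
$$\|J^T\Gamma J\|_F^2=\|\Gamma\|_F^2/\ell^2\le p/n .$$
Hence $\Theta\in\mathcal G(s,M)$ and $S_{0,n}\le Cp\log M$.

The block averages are sufficient and have covariance $\Psi=(I+\Gamma)^{-1}$. Flipping one sign changes the law of the sample by $O(c_1^2)$ in KL divergence. By Assouad's lemma, every estimator of $\Gamma$ has Bayes risk at least $cN\ell^3/n\asymp p\ell^2/n$ in squared Frobenius norm.

For both losses in the proposition, the Bayes rule $\hat\Sigma$ is the posterior mean of $\Sigma_0$. Thus $\Psi$ and $\hat\Psi=J\hat\Sigma J^T$ both have spectrum in $[2/3,2]$. Data processing and $\|J\|_2^2=1/\ell$ give
$$D_{\rm KL}(\Sigma_0\|\hat\Sigma)\ge c\|\hat\Psi^{-1}-\Psi^{-1}\|_F^2,\qquad\|\hat\Sigma-\Sigma_0\|_F^2\ge c\ell^2\|\hat\Psi^{-1}-\Psi^{-1}\|_F^2 .$$
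Since $\hat\Psi^{-1}-I$ is an estimator of $\Gamma$, taking expectations completes the proof. ∎
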